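\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\CTW}{\mathrm{CTW}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Limits of Tree-Symmetric Bayesian Predictors\\ for Discrete Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a discrete sequence can be predicted by sorting its histories
into a suffix tree, without ever making the resulting states recursive. We
study all Bayesian predictors whose prior is unchanged by the automorphisms of
that tree. These include context-tree weighting (CTW), hierarchical smoothing,
and priors which pool contexts. For each stationary process with uniformly
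positive transition probabilities and exponentially fading memory, we show that
if any such predictor has redundancy $R$ on $N$ symbols, then CTW has redundancy
$O((R+\log N)\log^3N)$. This holds even if the competing prior is designed for
the process. For non-periodic, synchronizable processes with finitely many
causal states, we find the best redundancy in the class to within a constant
factor. On one two-state process it is of order $N^{2/3}/\sqrt{\log N}$, where a
recursive predictor achieves $O(\log N)$.
\end{abstract}

\section{Introduction}

Most general-purpose predictors of discrete sequences classify histories by
their suffixes. The CSSR algorithm of Shalizi and Shalizi \cite{cssr} begins
this way too. Its Phase II grows a tree of suffixes and pools those with the
same distribution for the next symbol. Its Phase III then splits the pools until
they can be updated recursively. The authors argue that this improves on
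variable-length Markov models (VLMMs), which cannot represent strictly sofic
processes. But fitting a VLMM is only one use of a suffix tree. One can also
pool contexts, smooth each context towards its parent, or average over trees.
How much can all such devices achieve together, if the step to recursion is
never taken?

The two phases suggest an exact form for this question. Phase II relates a word
$w$ to the words $bw$, which add an older symbol. Phase III relates $w$ to $wb$,
which adds a newer one. The first relation defines a tree with a very large
group of automorphisms, and these generally destroy the second relation. We
therefore study Bayesian predictors whose prior is invariant under this group,
and call them \emph{symmetric}.

We bound the loss of all symmetric predictors at once, process by process. When
transition probabilities are uniformly positive and memory fades exponentially,
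none improves on CTW by more than logarithmic factors (Theorem \ref{thm:fading}).
For the synchronizable finite-state processes at which CSSR is aimed, the best
symmetric loss has the order of an explicit count of ambiguous words
(Theorem \ref{thm:finite}). Both classes contain two-state examples on which
every symmetric predictor loses a power of $N$, while recursive predictors lose
$O(\log N)$. Our theorems concern Bayesian predictors under expected logarithmic
loss. They make no assertion about the output of CSSR itself.

\section{Symmetric Predictors}

Let $X_t$ be a stationary process on an alphabet $\A$ of size $k\geq2$, and let
$H_t=X_{-\infty}^t$ be its history. Words are written with the newest symbol on
the right, and $\Prob(w)$ is the probability of the word $w$. A \emph{forecast}
is a distribution on $\A$. A \emph{kernel} $g$ is a Borel map from histories $x$
to forecasts $g(x)=g(\cdot|x)$. The kernel of the process is $p$.

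Words form a tree, in which the children of $w$ are the words $bw$. A VLMM is a
kernel which depends only on the leaf, or \emph{context}, that the history
reaches in some finite complete subtree \cite{rissanen}. An automorphism
$\sigma$ of the tree consists of a permutation $\sigma_v$ of $\A$ for each word
$v$. It fixes the empty word, acts by $\sigma(bv)=\sigma_v(b)\sigma(v)$, and so
acts on histories as well.

A \emph{prior} $\Pi$ is the law of a jointly measurable random kernel $g$. It is
\emph{symmetric} if $g\circ\sigma$ has the same finite-dimensional distributions
as $g$, for every $\sigma$. The initial history $y$ is supplied as context, so
the prior predicts by
\[
Q(x_1^N|y)=\E_\Pi\prod_{t=0}^{N-1}g(x_{t+1}|yx_1^t).
\]
Its \emph{redundancy} is its total expected excess loss,
\[
R_N(\Pi)=\E\log\frac{\Prob(X_1^N|H_0)}{Q(X_1^N|H_0)} .
\]
In our lower bounds $\Pi$ may depend on the process and on $N$. We write
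$A\lesssim B$ for $A\leq CB$, and $A\asymp B$ when also $B\lesssim A$. The
constant $C$ depends only on the process, and may change from line to line.

Three familiar kinds of prior are symmetric. (1) In \emph{CTW} of unbounded
depth \cite{ctw,willems}, each node splits independently with probability $1/2$,
and the leaves receive independent Dirichlet$(1/2)$ forecasts. (2) In
\emph{hierarchical} priors \cite{teh,memoizer}, the forecasts of the children of
a node are drawn independently from one distribution centered on the forecast of
their parent. The forecast of a history is the limit along its branch. (3) In
the \emph{pooled} prior, we pick a number $r\geq1$ with probability $2^{-r}$,
draw $r$ Dirichlet$(1/2)$ forecasts, grow a tree as in CTW, and give each leaf
one of the $r$ forecasts at random. This is a Bayesian counterpart of Phase II,
close to the sparse Markov chains of \cite{sparse}.

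We use two standard inequalities. On a string of at most $N$ symbols, $N\geq2$,
the Dirichlet$(1/2)$ mixture is within a factor $N^{C}$ of the best i.i.d.\
likelihood \cite{kt}. And for every bounded function $W$ of $(H_0,X_1^N)$, the
variational formula for relative entropy gives
\begin{equation}\label{eq:dv}
R_N(\Pi)\geq\E W-\log\sup_y\E_{Q(\cdot|y)}e^W .
\end{equation}

\subsection{First Visits}

The obstacle to a lower bound is that a symmetric prior does not make the data
symmetric. Each symbol is both an outcome to be predicted and a part of later
contexts. We get around this by keeping only one observation from each of a
fixed set of contexts.

Say that $w$ is \emph{visited} at time $t\geq0$ if $H_t$ ends in $w$. Let
$\tau(w)$ be the time of the first visit, and let $\xi(w)=X_{\tau(w)+1}$. A
\emph{system of cells} is a finite set $\C$ of non-empty words, none of which is
a suffix of another.

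Let $\sigma$ have independent, uniformly distributed permutations $\sigma_v$,
independent of $g$. For a symmetric prior, replacing $g$ by $g\circ\sigma$ does
not change $Q$. So we may regard $Q$ as drawing $g$ and $\sigma$, and then
generating symbols from $g\circ\sigma$. With $\nu$ the uniform product measure
on histories, put
\[
Y_w=\int g(z\,\sigma(w))\,\nu(dz).
\]
For fixed $g$, this depends only on the permutations at proper suffixes of $w$.
Averaging $Y_{bv}$ over $\sigma_v$ gives $Y_v$.

\begin{lemma}\label{lem:fresh}
Let $\Pi$ be symmetric and $\C$ a system of cells. Under $Q(\cdot|y)$:
\begin{enumerate}
\item[(a)] Given $g$ and $X_1^t$, the permutations at words not visited before
time $t$ are independent and uniform, and independent of all the others.
\item[(b)] On the event $\tau(c)=t$, $c\in\C$, the symbol $X_{t+1}$ has law $Y_c$,
given $g$, $X_1^t$, and any set of permutations which includes those at proper
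suffixes of $c$ and none at words ending in $c$.
\item[(c)] For $s\in\A^{\C}$, the probability that $\tau(c)<N$ and $\xi(c)=s_c$
for all $c\in\C$ is at most $\widetilde Q(s)\equiv\E\prod_cY_c(s_c)$. The
distribution $\widetilde Q$ is invariant under every automorphism which maps
$\C$ to itself.
\end{enumerate}
\end{lemma}

\begin{proof}
The likelihood $\prod_{i<t}g(x_{i+1}|\sigma(yx_1^i))$ involves only permutations
at words visited before $t$. This gives (a). If $\tau(c)=t$, no word ending in
$c$ was visited earlier. So $\sigma(H_t)=z\,\sigma(c)$, where $z$ has conditional
law $\nu$, which gives (b).

For (c), condition on $g$ and the permutations at all proper suffixes of cells.
If some $Y_c(s_c)$ vanishes, the event is null by (b). Otherwise
$\prod_{c:\tau(c)<t}\one\{\xi(c)=s_c\}/Y_c(s_c)$ is a martingale of mean one, and
the bound follows at $t=N$. Finally, $\sigma\circ\alpha$ has the same law as
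$\sigma$ for each fixed automorphism $\alpha$.
\end{proof}

A symmetric predictor thus cannot anticipate how two unexplored branches will
differ. The next lemma turns any successful bet on such differences into
redundancy.

\begin{lemma}\label{lem:bet}
Let $\C$ be a system of cells, each visited almost surely under $\Prob$, and let
$\W$ be a finite set of words. At time $\tau(w)$, for each $w\in\W$, choose from
the observations so far a stake $\beta_w\in[-1,1]$, a symbol $a_w$, and two cells
$c_w^\pm$ of the form $uw$ with $1\leq|u|\leq d$. Put
\[
Z_w=\beta_w\left(\one\{\xi(c_w^+)=a_w\}-\one\{\xi(c_w^-)=a_w\}\right),
\]
and let $U$ count the $w$ for which $c_w^+$ or $c_w^-$ is not visited before time
$N$. Then, for every symmetric $\Pi$ and $\lambda\geq0$,
\[
R_N(\Pi)\geq\lambda\,\E\Big[\sum_wZ_w-2U\Big]-8d^2\lambda^2\,\E\sum_w\beta_w^2 .
\]
\end{lemma}

\begin{proof}
Work under $Q$, with $g$ and $y$ fixed. At each time $t<N$, first reveal the
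permutations at those suffixes of $H_t$ which are proper suffixes of cells, one
at a time in order of length, skipping those already known. Then reveal
$X_{t+1}$.

For each $w$ with $\tau(w)<N$, keep a running estimate of each of the two
indicators in $Z_w$. Both start at $Y_w(a_w)$, just before $\sigma_w$ is revealed.
When $\sigma_v$ is revealed, where $v$ ends in $w$ and $bv$ is a suffix of the
cell, the estimate moves from $Y_v(a_w)$ to $Y_{bv}(a_w)$. After the first visit
to the cell it moves to the indicator itself. By Lemma \ref{lem:fresh}(a,b),
every move has conditional mean zero. So $G$, the sum over $w$ of $\beta_w$ times
the difference of the two estimates, is a martingale starting from zero.

A step can affect only a predictable set of at most $d$ words $w$. Its increment
is bounded by $2\sum|\beta_w|$ over that set, and the square of this bound is at
most $4d\sum\beta_w^2$. Each $w$ is affected by at most $2d+2$ steps. The squared
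bounds therefore add up to at most $16d^2V$, where
$V=\sum_{\tau(w)<N}\beta_w^2$. Hoeffding's lemma, applied step by step, gives
$\E_Q\exp(\lambda G-8d^2\lambda^2V)\leq1$ for the final value of $G$.

Let $Z'_w=Z_w$ if both cells are visited before $N$. Otherwise let
$Z'_w=-|\beta_w|$ if $\tau(w)<N$, and $Z'_w=0$ if not. Then $\sum Z'_w$ and $V$ are
functions of $(H_0,X_1^N)$. Moreover $\sum Z'_w\leq G$ under $Q$, and
$\sum Z'_w\geq\sum Z_w-2U$ under $\Prob$. Apply Eq.\ \ref{eq:dv} to
$W=\lambda\sum Z'_w-8d^2\lambda^2V$.
\end{proof}

We also need to know that cells are visited in time.

\begin{lemma}\label{lem:wait}
Suppose that, given almost any history, every word of length $j$ has probability
at most $C\vartheta^j$, where $\vartheta<1$, and some word ending in the cell $c$
has probability at least $q$. Then $\E\tau(c)\lesssim1/q$ and
$\Prob(\tau(c)\geq t)\leq Ce^{-qt/C}$.
\end{lemma}

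\begin{proof}
Watch whether the process spells out such a word, and start again at the first
mismatch. Given the past, each attempt succeeds with probability at least $q$,
and has expected duration at most $\sum_jC\vartheta^j$. This bounds the mean
waiting time from any history. Markov's inequality, applied to successive
stretches of length of order $1/q$, gives the tail bound.
\end{proof}

\section{Processes with Fading Memory}

In this section the kernel $p$ of the stationary process obeys two conditions.
\begin{enumerate}
\item There is a $\kappa>0$ with $p(a|x)\geq\kappa$ for all $a$ and $x$.
\item There is a $\vartheta<1$ with $|p(a|x)-p(a|x')|\leq C\vartheta^j$ whenever
$x$ and $x'$ share their last $j$ symbols.
\end{enumerate}
Every hidden Markov model (HMM) with positive transition and emission
probabilities qualifies \cite{baum}. For a VLMM $g$, let $|g|$ be its number of
contexts and $\mathcal E(g)=\E\,\KL(p(H_0)\|g(H_0))$ its excess loss per symbol.
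The best trade-off between the two is the index of resolvability \cite{barron},
\[
\rho_N=\inf_g\left\{|g|\log N+N\mathcal E(g)\right\}.
\]

\begin{theorem}\label{thm:fading}
Under conditions 1 and 2, for every $N\geq2$ and every symmetric prior $\Pi$,
\[
R_N(\CTW)\;\lesssim\;\rho_N\;\lesssim\;(R_N(\Pi)+\log N)\log^3N .
\]
\end{theorem}

The first inequality is the usual guarantee for CTW. A tree with $m$ leaves has
prior probability at least $4^{-m}$, and each leaf costs a factor $N^C$. The
second says that from any good symmetric predictor we can extract a good VLMM.
We prove it in three steps. First, $p$ cannot vary much within cells of
probability about $1/N$. Second, few nodes of the tree can have branches which
differ noticeably. Third, splitting only at those nodes and their ancestors is
enough.

\subsection{Scales}

For any future word, the ratio of its probabilities after two histories is at
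most $\prod_j(1+C\vartheta^j/\kappa)<\infty$. Hence
\begin{equation}\label{eq:qb}
\Prob(F|H_0=x)\asymp\Prob(F)
\end{equation}
for all events $F$ determined by $X_1^\infty$. In particular
$\Prob(uv)\asymp\Prob(u)\Prob(v)$. There is also a $\vartheta_1<1$ such that
\begin{equation}\label{eq:mix}
|\Prob(F|H_0=x)-\Prob(F)|\leq C\vartheta_1^j
\end{equation}
whenever $F$ is determined by $X_{j+1}^\infty$. Indeed, the
Ruelle--Perron--Frobenius theorem \cite[ch.\ 2]{pp} says that, for H\"older
$\phi$, $\E[\phi(H_j)|H_0=x]$ is uniformly within $C\vartheta_1^j$ times the
H\"older norm of $\phi$ of its mean. The product above shows that conditional
probabilities of future events have uniformly bounded H\"older norms.

For $r>1$, let $\mathcal P(r)$ consist of the words of probability at most $1/r$
whose parents have probability greater than $1/r$. Every history ends in exactly
one of them, and by Eq.\ \ref{eq:qb} each has probability $\asymp1/r$.

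We may assume that $N$ is large. Put
\[
L=\log N,\qquad M=\theta N/L,\qquad D=\lceil AL\rceil,\qquad S=R_N(\Pi)+L .
\]
All the cells we use will have probability $\asymp1/M$, with constants
independent of $\theta$ and $A$. So each system has at most $N$ cells. By
Lemma \ref{lem:wait}, $\E\tau(c)\lesssim M$ for each cell. We fix $\theta$ so
small that all the cells of a system are visited before time $N$, except with
probability $N^{-3}$. We fix $A$ so large that all cells have length at most $D$,
and the bounds in condition 2 and Eq.\ \ref{eq:mix} are at most $N^{-4}$ at
$j=D$.

Let $\W=\mathcal P(M)$, and let $\C_0$ be the set of children of its words. Let
$f(x)$ be the conditional mean of $p$ given the cell of $\C_0$ in which $x$ ends.
Let $p^D(x)$ be its conditional mean given the last $D$ symbols. Using the
Euclidean norm, put
\[
e=\E\|p(H_0)-f(H_0)\|^2 .
\]

\subsection{Variation Within Cells}

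We claim that
\begin{equation}\label{eq:step1}
Me\lesssim S .
\end{equation}

We begin with a bound on returns. For each lag $i\geq1$,
\begin{equation}\label{eq:return}
\Prob(H_0\text{ and }H_i\text{ end in the same word of }\W)\lesssim1/M .
\end{equation}
To see this, let $X_1^i=u$. A word $w$ which ends both histories is a suffix of
$wu$, and hence of the periodic history $\cdots uuu$. So $w=w(u)$ is determined
by $u$, and the probability is at most $\sum_u\Prob(w(u)u)\lesssim1/M$.

Fix a symbol $a$. Let $N'=\lfloor\theta'M\rfloor$, where $\theta'$ is a small
constant chosen below. For $w\in\W$, let $c_w^+$ be the child of $w$ visited at
time $\tau(w)$, and $c_w^-$ the next child in a fixed cyclic order. Take $a_w=a$
and
\[
\beta_w=\one\{\tau(w)<N'\}\left(p(a|H_{\tau(w)})
-\Prob(\xi(c_w^-)=a\,|\,\mathcal F_{\tau(w)})\right),
\]
where $\mathcal F_t$ is generated by $H_t$. Then $\E Z_w=\E\beta_w^2$, and
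$\E U\leq N^{-2}$. Lemma \ref{lem:bet}, with $d=1$ and $\lambda=1/16$, gives
$\E\sum_w\beta_w^2\lesssim S$.

The second term in $\beta_w$ depends on little besides the cell. Let $m(c)$ be
the stationary probability that $a$ follows the first occurrence of $c$ within
$X_1X_2\cdots$. Let $r_w$ be the probability, given $\mathcal F_{\tau(w)}$, that
$w$ is visited again within $2D$ steps. If there is no such return, the first
visit to $c_w^-$ is its first occurrence within $X_{\tau(w)+D+1}^\infty$. So by
Eq.\ \ref{eq:mix},
\[
\left|\Prob(\xi(c_w^-)=a\,|\,\mathcal F_{\tau(w)})-m(c_w^-)\right|\leq r_w+N^{-4}.
\]
By Eq.\ \ref{eq:return}, $\E\sum_w\one\{\tau(w)<N'\}r_w\lesssim N'D/M\lesssim L$.

Call $t$ \emph{new} if it is the time of the first visit to a word of $\W$. Let
$m_t$ be the value of $m$ at the next sibling of the cell of $H_t$ in $\C_0$, and
put $\phi_t=(p^D(a|H_t)-m_t)^2$. Since $r_w^2\leq r_w$, and $p^D$ differs from $p$
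by at most $N^{-4}$ in each coordinate, we have shown that
\begin{equation}\label{eq:new}
\sum_{t<N'}\E[\one\{t\text{ is new}\}\,\phi_t]\lesssim S .
\end{equation}

Now $\phi_t\in[0,1]$ is a function of the last $D$ symbols. If $t$ is not new, its
word of $\W$ was visited at some lag $i<N'$. The lags $i<D$ have total
probability $\lesssim D/M$, by Eq.\ \ref{eq:return}. Given the last $D$ symbols,
the remaining lags have total probability at most $CN'/M$, by Eq.\ \ref{eq:qb}.
Choose $\theta'$ to make this at most $1/2$. Then
\[
\E[\one\{t\text{ is new}\}\,\phi_t]\geq\tfrac12\E\phi_t-CD/M .
\]
Finally, $m_t$ is a function of the cell, and among such functions $f(a|\cdot)$
is the best approximation to $p(a|\cdot)$ in mean square. So
$\E\phi_t\geq\E(p(a|H_0)-f(a|H_0))^2-2N^{-4}$. Substituting in Eq.\ \ref{eq:new}
and summing over $a$ proves Eq.\ \ref{eq:step1}.

\subsection{Differences Between Branches}

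We measure the influence of the symbol preceding a word $v$ by
\[
J(v)=\Prob(v)\sum_{b,b'\in\A}\E\|f(zbv)-f(zb'v)\|^2,
\]
where the history $z$ has the stationary law. This vanishes unless $v$ is a
proper suffix of a word of $\C_0$. We claim that, for each $j<D$,
\begin{equation}\label{eq:step2}
\sum_{|v|=j}\min\{1,MJ(v)\}\lesssim S .
\end{equation}

Let $v$ range over the proper suffixes of length $j$ of words of $\C_0$. Each has
$\Prob(v)\gtrsim1/M$. For a large constant $B$, put
$\mathcal U_v=\mathcal P(BM\Prob(v))$, and take as cells all the words
\[
ubv,\qquad u\in\mathcal U_v,\quad b\in\A .
\]
By Eq.\ \ref{eq:qb} they have probability $\asymp1/(BM)$. We fix $B\geq1$ so that
they are less probable than every word of $\C_0$. Each of them then ends in a
word of $\C_0$, and $f$ is constant on it. Because $\Prob(v)\Prob(u)\leq1/M$,
\begin{equation}\label{eq:J}
MJ(v)\leq\sum_{b,b'}\sum_{u\in\mathcal U_v}\|f(ubv)-f(ub'v)\|^2 .
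\end{equation}

The same set $\mathcal U_v$ is used below every child of $v$. So the system of
cells is preserved by the group $\Gamma$ of automorphisms which permute the
symbol $b$, separately for each $v$. Let $\xi_v$ be the array of first-visit
symbols $\xi(ubv)$. Let $P_v$ be its law under $\Prob$, and $\bar P_v$ the average
of $P_v$ over permutations of $b$. Put
\[
W=\sum_v\log\frac{P_v(\xi_v)}{\bar P_v(\xi_v)} .
\]
The average of $e^W$ over any orbit of $\Gamma$ is one. So $e^W$ has mean one
under the invariant distribution $\widetilde Q$ of Lemma \ref{lem:fresh}(c). If
$F$ is the event that all cells are visited before time $N$, it follows that
$\E_Qe^{W\one_F}\leq2$. By condition 1, $|W|\leq N\log(1/\kappa)$, while
$\Prob(F^c)\leq N^{-3}$. Eq.\ \ref{eq:dv} now gives
\begin{equation}\label{eq:sym}
\sum_v\KL(P_v\|\bar P_v)=\E W\leq R_N(\Pi)+2 .
\end{equation}

Next we compare $P_v$ with the product law $P_v^*$ whose marginals are the
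forecasts $f(ubv)$. Modify the process so that it uses $f(c)$ at the first visit
to each cell $c$ below $v$, and $p$ at all other times. Every cell is still
visited almost surely, and the first-visit symbols can be drawn in advance, so
$\xi_v$ has law $P_v^*$. By the chain rule, data processing, and
$\KL(p\|f)\leq\|p-f\|^2/\kappa$,
\[
\sum_v\KL(P_v\|P_v^*)\lesssim\sum_c\E\|p(H_{\tau(c)})-f(c)\|^2
\lesssim1+\sum_c\E\|p^D(H_{\tau(c)})-f(c)\|^2 .
\]
If $\tau(c)=t$, then $\tau(c)>t-D$ and $H_t$ ends in $c$. The first of these events
lies in $\mathcal F_{t-D}$. The second, like $p^D(H_t)$, depends only on the $D$
symbols after time $t-D$. By Eq.\ \ref{eq:qb}, the term for $c$ is therefore
\[
\lesssim\sum_{t\geq0}\Prob(\tau(c)>t-D)\;
\E\left[\one\{H_0\text{ ends in }c\}\,\|p^D(H_0)-f(H_0)\|^2\right].
\]
The sum over $t$ is $D+\E\tau(c)\lesssim M$. The cells are disjoint, and
$\E\|p^D-f\|^2\leq e$ by Jensen's inequality. With Eq.\ \ref{eq:step1}, we get
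\begin{equation}\label{eq:prod}
\sum_v\KL(P_v\|P_v^*)\lesssim1+Me\lesssim S .
\end{equation}

To combine these, use the Hellinger distance, for which
$\Hel^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2\leq\KL(P\|P')$. Let $\alpha$ exchange $b$
and $b'$. Since $\bar P_v$ is invariant, the triangle inequality gives
\[
\Hel(P_v^*,\alpha P_v^*)\leq2\Hel(P_v,P_v^*)+2\Hel(P_v,\bar P_v).
\]
The quantity $1-\Hel^2/2$ is multiplicative over products, and the squared
Hellinger distance between two forecasts is at least a quarter of their squared
Euclidean distance. Hence
\[
\Hel^2(P_v^*,\alpha P_v^*)\gtrsim
\min\Big\{1,\sum_{u\in\mathcal U_v}\|f(ubv)-f(ub'v)\|^2\Big\}.
\]
Sum over $v$, $b$ and $b'$. Eqs.\ \ref{eq:J}, \ref{eq:sym} and \ref{eq:prod}
then yield Eq.\ \ref{eq:step2}.

\subsection{Building the Tree}

Call $v$ \emph{influential} if $MJ(v)\geq1$. Summing Eq.\ \ref{eq:step2} over $j$
shows that there are $\lesssim LS$ influential words, and that the other words
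have $\sum J(v)\lesssim LS/M$. Take the tree whose internal nodes are the
suffixes of influential words. It has $\lesssim L^2S$ leaves, all of length at
most $D$.

Draw two histories $x$ and $z$ independently from the stationary law. Let
$x^{(j)}$ be $z$ with its last $j$ symbols overwritten by those of $x$, so that
$f(x^{(D)})=f(x)$. If the last $j$ symbols of $x$ are $v$, then $x^{(j)}$ and
$x^{(j+1)}$ have the forms $z'bv$ and $z'b'v$, where $z'$ is stationary and
independent of $x$. Therefore, when $|v|=j$,
\[
\E\left[\one\{x\text{ ends in }v\}\,\|f(x^{(j+1)})-f(x^{(j)})\|^2\right]\leq J(v).
\]
Let $\ell$ be the length of the leaf reached by $x$. No suffix of $x$ of length
$\ell$ or more is influential. Telescoping from $\ell$ to $D$ and using the
Cauchy--Schwarz inequality,
\[
\E\|f(x)-f(x^{(\ell)})\|^2\leq D\sum_{v\text{ not influential}}J(v)\lesssim L^2S/M .
\]
The same bound holds for some fixed $z$. For that $z$, the kernel
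$g(x)=f(x^{(\ell)})$ is a VLMM on our tree, with all probabilities at least
$\kappa$. By Eq.\ \ref{eq:step1}, $\mathcal E(g)\lesssim e+L^2S/M\lesssim L^2S/M$.
As $N/M\asymp L$, both $|g|\log N$ and $N\mathcal E(g)$ are $\lesssim L^3S$. This
proves Theorem \ref{thm:fading}. \qed

\subsection{An Example}

Consider a two-state HMM with positive transition and emission probabilities,
whose states differ both in their transition rows and in their emission laws.
Its forecast is an injective affine function of the conditional probability of
the next hidden state. That probability is not almost surely constant, and each
symbol updates it by a M\"obius map whose derivative on $[0,1]$ is bounded away
from zero. So for stationary $z$ the variance of $p(zv)$ is at least
$C^{-|v|-1}$.

A VLMM with $m$ contexts has a context $v$ of length at most $\log_km$, and
$\Prob(v)\geq\kappa^{|v|}$. Eq.\ \ref{eq:qb} and Pinsker's inequality then give
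$\mathcal E(g)\gtrsim m^{-C}$, so $\rho_N$ grows at least as a power of $N$. By
Theorem \ref{thm:fading}, there is an $\eta>0$ such that $R_N(\Pi)\geq N^\eta$ for
all symmetric $\Pi$ and all large $N$. Yet there are predictors with redundancy
$O(\log N)$ on every two-state HMM \cite{hjw}.

\section{Processes with Finitely Many Causal States}

The processes for which CSSR was designed may have forbidden symbols and
discontinuous kernels, so Theorem \ref{thm:fading} need not apply. For them we can
give a sharper answer. Write $p_s$ for the forecast of the causal state $s$
\cite{cy,sc}, $\Prob_s(w)$ for the probability of $w$ starting from $s$, and
$T(s,w)$ for the state then reached. We assume the following.
\begin{enumerate}
\item[3.] The process is stationary, and its causal state machine is strongly
connected, with $2\leq n<\infty$ states.
\item[4.] It is not periodic. That is, some $p_s$ is not a point mass.
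\item[5.] Each state $s$ has a \emph{synchronizing word} $u_s$ of length at most
$\Lambda$. This is a word of positive probability which leads to $s$ from every
state that can emit it.
\end{enumerate}
Condition 5 is the finite-suffix hypothesis of \cite{cssr}.

Define the \emph{ambiguity} of a word by
\[
\mu(w)=\max\left\{\min(\Prob_s(w),\Prob_{s'}(w)):p_{T(s,w)}\neq p_{T(s',w)}\right\},
\]
where $s,s'$ range over states which can emit $w$, and an empty maximum is zero.
Let $K(N)$ be the number of words with $\mu(w)\geq1/N$. Roughly, these are the
words which a sample of length $N$ displays with two different forecasts.

\begin{theorem}\label{thm:finite}
Under conditions 3--5, for all sufficiently large $N$,
\[
\inf_{\Pi\text{ symmetric}}R_N(\Pi)\asymp K(N).
\]
The pooled prior, which does not depend on the process, has redundancy
$\lesssim K(N)+\log N$. CTW has redundancy $\lesssim K(N)\log N$.
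\end{theorem}

We first record two properties of $\mu$. Let $\bar\Prob(v)=\max_s\Prob_s(v)$.
By conditions 3 and 4, every path of $n$ steps emits a symbol from a state whose
forecast is not a point mass. So $\bar\Prob(v)\leq C\vartheta^{|v|}$ for some
$\vartheta<1$. Following the two runs in the definition of $\mu$ through $v$ gives
\begin{equation}\label{eq:mu}
\mu(vw)\leq\bar\Prob(v)\mu(w),\qquad\mu(vw)=0\text{ if $v$ is synchronizing}.
\end{equation}
The empty word has ambiguity one, since a process with a single forecast has a
single causal state. For fixed $B\geq1$ and $N\geq B$, deleting a bounded number
of the oldest symbols thus turns a word counted by $K(N)$ into one counted by
$K(N/B)$. Hence
\begin{equation}\label{eq:double}
K(N)\leq C_B\,K(N/B).
\end{equation}

\subsection{The Lower Bound}

Among the words with $\mu(w)\geq B/N$, keep those whose lengths lie in the most
common residue class modulo $\Lambda$. Call this set $\W$. For $w\in\W$, take
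states $s,s'$ attaining $\mu(w)$, and put $c_w^+=u_sw$ and $c_w^-=u_{s'}w$. Each
of these words fixes the forecast, and the two forecasts differ. So there is a
symbol $a_w$ which is more likely after $c_w^+$ than after $c_w^-$ by at least
$\delta$, a positive constant of the process.

These words form a system of cells. For suppose that $c$, belonging to $w$, is a
suffix of $c'$, belonging to $w'$. Since $\mu(c)=0<\mu(w')$, Eq.\ \ref{eq:mu} shows
that $c$ is not a suffix of $w'$. So $w$ and $w'$ are both proper suffixes of $c$,
with lengths between $|c|-\Lambda$ and $|c|-1$. The lengths are congruent, so
$w=w'$. Neither of $c_w^\pm$ is a suffix of the other, because both have positive
probability and they fix different forecasts. Thus $c=c'$.

From any state, fewer than $n$ steps lead to a state which can emit $u_s$. So
Lemma \ref{lem:wait} applies to each cell with $q\gtrsim B/N$. Fix $B$ so large
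that each cell is visited before time $N$ with probability at least $1-\delta/8$.
With stakes $\beta_w=1$ we have $\E Z_w\geq\delta$ and $\E U\leq\delta|\W|/4$.
Lemma \ref{lem:bet}, with $d=\Lambda$ and $\lambda=\delta/(32\Lambda^2)$, gives
\[
R_N(\Pi)\geq\frac{\delta^2|\W|}{128\Lambda^2}
\geq\frac{\delta^2K(N/B)}{128\Lambda^3}\gtrsim K(N),
\]
where the last step is Eq.\ \ref{eq:double}.

\subsection{The Upper Bound}

Let $I$ be the random set of words visited, before time $N$, by two histories
with different forecasts. It is closed under taking suffixes. In the tree with
internal nodes $I$, all sampled histories reaching any one leaf have the same
forecast.

For a word $w$ of positive probability, let $s^*$ maximize $\Prob_s(w)$. Any $s$
which leads through $w$ to a forecast other than $p_{T(s^*,w)}$ has
$\Prob_s(w)\leq\mu(w)$. So at each time, $w$ is visited with such a forecast with
probability at most $\mu(w)$. If $w\in I$, this has happened at least once. Hence
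\[
\E|I|\leq\sum_w\min\{1,N\mu(w)\}.
\]
The words with $\mu(w)\geq1/N$ contribute $K(N)$. They are the internal nodes of a
tree with at most $kK(N)$ leaves, and every other word ends in one of those
leaves. Under conditions 3 and 5, the probability that $X_1^j$ is not
synchronizing decays exponentially in $j$ \cite[Theorem 1]{tc}. Since
$\bar\Prob(v)\lesssim\Prob(v)$, Eq.\ \ref{eq:mu} gives
$\sum_v\mu(vw)\lesssim\mu(w)<1/N$ for each leaf $w$. Therefore $\E|I|\lesssim K(N)$.

Now grow a tree as in CTW, and give each leaf one of the true forecasts,
uniformly at random. This prior is symmetric. With probability at least
$(4n)^{-(k|I|+1)}$ it picks the tree of $I$ and labels it correctly, in which case
the sample gets exactly its true likelihood. Its redundancy is thus
$\lesssim K(N)$. The pooled prior must also learn at most $n$ forecasts, which
adds $O(\log N)$. CTW learns one forecast per leaf, at a cost of $O(\log N)$ each.
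This proves Theorem \ref{thm:finite}. \qed

\subsection{Two Examples}

For comparison, take a mixture which gives positive weight to every finite
transition table and initial state, with a Dirichlet$(1/2)$ forecast in each
state. It has redundancy $O(\log N)$ on all the processes of this section, since
the true table and initial state cost a constant and the $n$ forecasts cost
$O(\log N)$.

The even process is the example used in \cite{cssr} against VLMMs. State 1 emits
A and stays, or emits B and moves to state 2, with equal probability. State 2
emits B and returns. The only ambiguous words are the $\mathrm B^j$, with
$\mu(\mathrm B^j)=2^{-\lceil j/2\rceil}$. So $K(N)=2\lfloor\log_2N\rfloor+1$. On
this process pooling alone already achieves $O(\log N)$.

Our second example also has two states. The symbol A leaves the state unchanged,
B exchanges the states, and C resets to state 1. The forecasts for (A, B, C) are
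\[
p_1=(\tfrac12,\tfrac14,\tfrac14),\qquad p_2=(\tfrac14,\tfrac12,\tfrac14).
\]
The words C and CB synchronize, so we may take $\Lambda=2$. The ambiguous words
are those without a C. At each step of such a word, one of the two runs pays a
factor $1/2$ and the other $1/4$. Of the words of length $\ell$, exactly
$\binom{\ell}{j}$ therefore have $\Prob_1(w)=2^{-\ell-j}$ and
$\Prob_2(w)=2^{-2\ell+j}$. Thus
\[
K(2^r)=\sum_{\ell\leq2r/3}\ \sum_{2\ell-r\leq j\leq r-\ell}\binom{\ell}{j}.
\]
The inner range is centered on $\ell/2$ and has $2r-3\ell+1$ terms, each
$\lesssim2^\ell/\sqrt{\ell+1}$. So the whole sum is $\lesssim2^{2r/3}/\sqrt r$, and
the central term at $\ell=\lfloor2r/3\rfloor$ already has this order. The best
symmetric predictor has redundancy
\[
\asymp N^{2/3}/\sqrt{\log N}.
\]
This remains true if it is told both forecasts in advance. What it must pay for
is learning which branches of the tree carry which forecast, something the
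transition table settles all at once.

\section{Comparison with Previous Results}

\subsection{Context-Tree Methods}

The case made in \cite{cssr} against VLMMs is that no finite tree represents a
strictly sofic process. That leaves open how fast growing trees can learn one,
and whether pooling or smoothing removes the difficulty. Travers and Crutchfield
\cite{tc} compute the rate at which a window of given length synchronizes to a
known machine. Marzen and Crutchfield \cite{mc} compare the sizes of Markov and
mixed-state approximations to a known HMM. These are results on approximation,
and do not bound the loss of a mixture over infinitely many large trees.

The optimality results we know for context-tree methods are of two kinds. Some
are worst-case statements over a class of processes, such as finite tree sources
\cite{ctw,kontoyiannis} or renewal processes \cite{garivier}. Others are oracle
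inequalities, which compare an estimator with the best context-based
approximation \cite{lg,oliveira}. The first inequality of
Theorem \ref{thm:fading} is of this second kind, and is not new. The converse
inequality is new. It shows that, under conditions 1 and 2, the best tree also
sets the standard for priors not concentrated on small trees, such as those of
\cite{teh,memoizer,sparse}. It leaves room for the constant or logarithmic gains
which make those priors useful in practice. Priors over automata
\cite{pfau} are not symmetric, and are not subject to our bounds.

\subsection{Invariance Arguments}

The idea of competing with an oracle which knows the truth but must respect a
symmetry is borrowed. Orlitsky and Suresh \cite{os} use it for estimating a
distribution from independent samples, where the symmetry is relabeling of the
alphabet. Ng \cite{ng} uses rotations to prove lower bounds for supervised
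learning. In both settings the group carries one sample to another. A tree
automorphism does not generally carry the successive histories of a sequence to
those of any sequence, which is why we need Lemmas \ref{lem:fresh} and
\ref{lem:bet}.

Some other ingredients are also familiar. The partitions $\mathcal P(r)$ are
those of Khodak's code \cite{drs}, read backwards. Sums like that in
Eq.\ \ref{eq:step2} are analogous to the ideal risk of Donoho and Johnstone
\cite{dj}. Changing one coordinate at a time to bound a variance is the usual
route to the Efron--Stein inequality \cite{es}.

\section{Conclusion}

We have described what Bayesian prediction can achieve when it sees histories
only as branches of a tree. For uniformly positive processes with exponentially
fading memory, CTW is within logarithmic factors of every such predictor. For
non-periodic, synchronizable finite machines, the best redundancy has the order
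of the number of ambiguous words, and pooling attains it up to an additive
$O(\log N)$. In both settings recursion can replace a power of $N$ by a
logarithm.

Two problems remain. (1) We do not know the right power of the logarithm in
Theorem \ref{thm:fading}, or whether the theorem extends to HMMs with forbidden
transitions. (2) Lemma \ref{lem:fresh} depends on the form of a Bayesian
likelihood, which uses how often a context occurs only to weigh the symbols that
follow it. A non-Bayesian method could also use those frequencies to tell
branches apart. It is open how much of the benefit of recursion can be recovered
that way.

\end{document}
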